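# The Exact Approximation Order of Gaussian Fuzzy Logic Controllers with Three or More Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Mendel proved that fuzzy logic controllers (FLC's) with product inference, centroid defuzzification and Gaussian membership functions are dense in the continuous functions on a compact set. We determine how many rules they need when there are $n\ge3$ inputs. On the unit ball of functions of Hölder smoothness $s>0$, and on any compact set with nonempty interior, the worst-case error with $K$ rules has exact order $(K\log K)^{-s/n}$. This holds in the uniform norm and in every $L_p$ norm with $p\ge1$, and it improves on the classical order $K^{-s/n}$. The upper bound needs only two output fuzzy sets, centered at $-2$ and $2$, while the heights, centers and widths of the input membership functions are free. The lower bound allows all parameters to be arbitrary. With one input there is no logarithmic gain. The exact order for two inputs remains open.

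## 1 INTRODUCTION

Fuzzy control goes back to the experiments of Mamdani and Assilian [10]. Wang and Mendel [19] gave it an approximation-theoretic basis. Using the Stone-Weierstrass Theorem, they showed that Gaussian FLC's approximate every continuous function on a compact set. Their argument gives no bound on the size of the rule base. Later work treated derivatives [8] and gave first- and second-order error bounds for other membership functions [22].

This leaves a basic question: "What accuracy can $K$ rules achieve?" For targets of smoothness $s$ in $n$ variables, the best order we know in the literature on Gaussian FLC's and their close relatives is $K^{-s/n}$. It was proved for Gaussian networks by Mhaskar [12] and by Hangelbroek and Ron [4], and for mixtures of experts by Zeevi, Meir and Maiorov [21]. See also [5] for constant experts, [3] for anisotropic Gaussians in the plane, and [1] for piecewise analytic targets on the line. The order $K^{-s/n}$ cannot be improved if the parameters depend continuously on the target [2]. Without continuity, the counting method that Maiorov and Meir [9] applied to neural networks gives only the lower bound $(K\log K)^{-s/n}$. Deep ReLU networks are known to gain a logarithm of this kind [13,17]. An FLC, however, is a single weighted average with axis-parallel Gaussian weights.

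We show that for $n\ge3$ the FLC does gain the logarithm, and gains no more. On a Hölder ball, the number of rules needed for accuracy $\epsilon$ therefore has order $\epsilon^{-n/s}/\log(1/\epsilon)$. The gain does not require large consequents: every rule may conclude either "the output is $-2$" or "the output is $2$".

The proof has three ingredients. First, the denominator of the centroid formula turns axis-parallel Gaussians into oblique tubes, and one denominator supplies enough directions to reach every frequency. Second, a random choice of tubes saves a logarithm, provided that we give up a small fraction of the domain. Third, rules can override other rules inside a ball, so the part given up can be treated recursively.

Several tools are borrowed: Fourier inversion of the X-ray transform [14], Riesz products [24], Maurey's sampling method [15], Gaussian quasi-interpolation [11], and the replacement of derivatives by differences of units [12]. The principle that one term from a large dictionary can carry logarithmically many bits is familiar from sparse regression codes [18]. The lower bound adapts the method of [9,20], with an averaging over shifted grids that also appears in [23]. Our main contribution is the upper bound.

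Section 2 describes the systems and the basic operations on them. Section 3 analyzes oblique Gaussians. Section 4 designs the FLC and proves the upper bound. Section 5 proves that the design is optimal, and Section 6 gives conclusions.

## 2 SYSTEM DESCRIPTION

Rule $j$ of an FLC has input membership functions
$$\mu_i^j(x_i)=a_i^j\exp\Big[-\tfrac12\Big(\frac{x_i-\bar x_i^j}{\sigma_i^j}\Big)^2\Big],\qquad 0<a_i^j\le1,\quad \sigma_i^j>0,\quad \bar x_i^j\in\mathbb R,$$
and an output fuzzy set whose center $z^j\in\mathbb R$ we call its *consequent*.

**Definition 1:** $Y_K$ is the set of functions
$$f(x)=\frac{\sum_j z^j\prod_{i=1}^n\mu_i^j(x_i)}{\sum_j\prod_{i=1}^n\mu_i^j(x_i)}$$
with at most $K$ rules. The subset with all $z^j\in[-2,2]$ is $Y_K'$. The subset with all $z^j\in\{-2,2\}$ is $Y_K^\pm$.

The union of the $Y_K$ is the set $Y$ of [19].

**Definition 2:** Let $r\ge1$ be an integer and $0<s\le r$. Put $\omega_r(g,t)=\sup_{|h|\le t}\|\Delta_h^rg\|_\infty$, where $\Delta_h^r$ is the $r$-th difference with step $h$. The class $\mathcal H^{s,r}$ consists of the continuous $g:\mathbb R^n\to[-1,1]$ with $\omega_r(g,t)\le t^s$ for all $t>0$.

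Up to constant factors, these are the unit balls of the Hölder-Zygmund spaces ($s<r$) and of $W^r_\infty$ ($s=r$).

**Definition 3:** An *oblique Gaussian* is a function $\exp[-(x-p)^TQ(x-p)]$, where $Q$ is positive semidefinite and all its off-diagonal entries equal $1$. An *oblique sum* is a finite linear combination of oblique Gaussians. Its *length* is the number of terms, and its *mass* is the sum of the absolute values of the coefficients.

We write $B_L$ for the closed ball of radius $L$ about the origin and $\mathbf 1=(1,\dots,1)^T$. A *separable quadratic* is a polynomial $c+\sum_i(b_ix_i+d_ix_i^2)$ with arbitrary real coefficients. Unless stated otherwise, constants $C$ depend only on $n$ and $r$ and may change from line to line. This section applies to all $n\ge1$.

**LEMMA 1:** $Y_K$ consists exactly of the quotients $\sum_jz^je^{q_j}/\sum_je^{q_j}$ with at most $K$ terms, where the $q_j$ are separable quadratics and the $z^j$ are the consequents. In particular, $Y_K$, $Y_K'$ and $Y_K^\pm$ are invariant under translations and dilations of $x$. Moreover, $Y_K'\subset Y_{2K}^\pm$.

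*Proof:* Every element of $Y_K$ is such a quotient. Conversely, multiply the numerator and denominator of a quotient by $e^{-M|x|^2-M'}$. For large $M$ every term becomes a product of Gaussians, and for large $M'$ their heights can be taken at most $1$. Finally, a rule with consequent $z\in[-2,2]$ splits into rules with consequents $\pm2$ and relative weights $(2\pm z)/4$. Q.E.D.

The next lemma lets one group of rules override another inside a ball.

**LEMMA 2:** Fix a continuous $G$ and a tolerance $\epsilon>0$. For compact $X$, let $\mathcal K(X)$ be the least $K$ such that some $f\in Y_K'$ has $|f-G|<\epsilon$ on $X$, with $\mathcal K(\emptyset)=0$ and $\mathcal K(X)=\infty$ if there is no such $f$. For any finitely many closed balls $D_i$,
$$\mathcal K(X)\le\mathcal K\Big(X\setminus\bigcup_i\operatorname{int}D_i\Big)+\sum_i\mathcal K(D_i).$$

*Proof:* By induction it suffices to treat one ball $D=\{q\ge0\}$, where $q=\varrho^2-|x-p|^2$. We may assume $X\setminus\operatorname{int}D\neq\emptyset$. Let $f_1=A_1/N_1$ meet the tolerance on $X\setminus\operatorname{int}D$, and let $f_2=A_2/N_2$ meet it on $D$, both written as in Lemma 1. The function
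$$f=\frac{A_1+e^{Mq}A_2}{N_1+e^{Mq}N_2}$$
is an FLC with the same consequents and the combined number of rules. It is pointwise a convex combination of $f_1$ and $f_2$.

By compactness, both $f_1$ and $f_2$ meet the tolerance on $X\cap\{|q|\le c\}$ for some $c>0$, and hence so does $f$. As $M\to\infty$, $f$ tends uniformly to $f_1$ on $X\cap\{q\le-c\}$ and to $f_2$ on $X\cap\{q\ge c\}$. Q.E.D.

After smoothing and dilation, our targets will be functions $G\in C^r(\mathbb R^n)$ with
$$|G|\le\tfrac32,\qquad|\partial^\alpha G|\le\eta\quad(|\alpha|=r),\tag{1}$$
where $\eta$ is small.

**LEMMA 3:** For each $B\ge1$ there are $c,\eta_0,C>0$, depending on $n,r,B$, with the following property. Let $0<\eta\le\eta_0$ and $2\le L\le\eta^{-c}$. Let $G$ satisfy (1), and let $T$ be its Taylor polynomial of degree $r-1$ at $0$. For every oblique sum $V$ of length $K$ and mass at most $L^B$, there is an FLC $f$ with at most $K+CL^2$ rules and consequents in $[-2,2]$ such that
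$$|f-T-\eta V|\le C\eta\quad\text{on }B_L.$$

*Proof:* Put $\gamma=\eta^{1/(2r)}$ and $c=1/(4r(B+1))$, so that $L^{2B+2}\le1/\gamma$. The Landau-Kolmogorov inequality gives $|\partial^\alpha G|\le C\eta^{|\alpha|/r}$ for $|\alpha|\le r$. In the variable $y=\gamma x$ we therefore have $T=z_0+p(y)$, where $z_0=G(0)$ and the coefficients of $p$ are $O(\gamma)$. On $B_L$ we have $|y|\le\gamma L\le\gamma^{1/2}$.

Let $I=\{0,\dots,4r-1\}^n$ and $E=|I|^{-1}\sum_{b\in I}e^{b\cdot y}$. Inverting a tensor product of Vandermonde matrices, we find $\lambda_b=O(\gamma)$ such that $|I|^{-1}\sum_b\lambda_be^{b\cdot y}$ and $pE$ have the same derivatives $\partial_y^\alpha$ at $0$ for all $\alpha\in I$. Set
$$\tilde T=\frac{\sum_b(z_0+\lambda_b)e^{b\cdot y}}{\sum_be^{b\cdot y}}.$$
Its consequents lie in $[-2,2]$ if $\eta_0$ is small. On $B_L$,
$$|\tilde T-T|\le C|y|^{4r}\le C\eta,\qquad\tilde T=z_0+O(\gamma),\qquad E=1+O(\gamma L).$$

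Next put $u=x_1+\dots+x_n$ and
$$D=\frac1{L\sqrt\pi}\sum_{|k|\le(\sqrt n+1)L^2}e^{2uk/L-k^2/L^2}.$$
The function $De^{-u^2}$ is a truncated Riemann sum for $\pi^{-1/2}\int e^{-(u-t)^2}dt$. On $B_L$ it is bounded below by a positive constant, and by Poisson summation it equals $1+O(e^{-L^2})$.

Split $\eta V=V_+-V_-$ according to the signs of the coefficients, so that $0\le V_\pm\le\eta L^B$. Put $N_\pm=e^{u^2}V_\pm/(2\mp z_0)$. For every oblique Gaussian, $\mathbf 1\mathbf 1^T-Q$ is diagonal. Hence $N_\pm$ are sums of exponentials of separable quadratics. By Lemma 1,
$$f=\frac{\tilde TED+2N_+-2N_-}{ED+N_++N_-}$$
is an FLC with the required size and consequents. On $B_L$,
$$f-\tilde T=\frac{(2-\tilde T)N_+-(2+\tilde T)N_-}{ED+N_++N_-}=\frac{\eta V+O(\gamma\eta L^B)}{1+O(\gamma L+e^{-L^2}+\eta L^B)},$$
and the last denominator is bounded below. Thus
$$|f-\tilde T-\eta V|\le C\eta L^B(\gamma L+e^{-L^2}+\eta L^B)\le C\eta.$$
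Q.E.D.

## 3 ANALYSIS OF OBLIQUE GAUSSIANS

In Sections 3 and 4 we assume $n\ge3$ and fix $R=201n+r$. An oblique Gaussian whose matrix has rank $n-1$ is concentrated around a line. Only some directions can occur, so we first show that these directions reach every frequency.

**LEMMA 4:** There is a finite disjoint union $\Theta$ of compact boxes, with a finite measure $\nu$, and there are unit vectors $v_\theta$, matrices $Q_\theta$ and functions $m_\theta\ge0$, all continuous in $\theta\in\Theta$, such that:

(a) $Q_\theta$ is positive semidefinite, its off-diagonal entries equal $1$, and its kernel is $\mathbb Rv_\theta$.

(b) If $d(\theta,\theta')$ is the sine of the angle between $v_\theta$ and $v_{\theta'}$, then $(\nu\times\nu)\{d\le t\}\le Ct^{3/2}$ for all $t>0$.

(c) Each $m_\theta$ is even, homogeneous of degree one and smooth on $\mathbb R^n\setminus\{0\}$, with derivative bounds uniform in $\theta$. For continuous integrable $H$,
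$$\int_\Theta\int_{v_\theta^\perp}m_\theta(\xi)H(\xi)\,d\xi\,d\nu(\theta)=\int_{\mathbb R^n}H(\xi)\,d\xi.$$

*Proof:* For $\lambda\in\mathbb R$ and $\gamma=(\gamma_3,\dots,\gamma_n)\in(0,\infty)^{n-2}$, put
$$v=v'+\lambda v'',\qquad v'=e_1-e_2,\qquad v''=-e_2+\sum_{l\ge3}\gamma_l(e_l-e_2),$$
$$Q=\mathbf 1\mathbf 1^T+\operatorname{diag}(\lambda,\ \lambda/v_2,\ 1/\gamma_3,\dots,1/\gamma_n).$$
Since $\sum_iv_i=-\lambda$, we have $Qv=0$. If $\lambda\ge0$, then $v_2<0$ and $Q$ is positive definite on the hyperplane $x_2=0$. Both properties persist for nearby parameters, and together with $Qv=0$ they imply (a). We also allow any permutation of the coordinates.

For each $\xi\ne0$, we can choose a permutation, $\lambda\ge0$ and $\gamma$ such that $\xi\cdot v=0$ and $\xi\cdot v''\ne0$:

- If two coordinates of $\xi$ are equal, put them first and take $\lambda=0$. The affine function $\gamma\mapsto\xi\cdot v''$ does not vanish identically, because $\xi\ne0$.
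- Otherwise, arrange that $\xi_1>\xi_2>\xi_3$. Take $\gamma_3$ so large that $\xi\cdot v''<0$, and put $\lambda=-\xi\cdot v'/\xi\cdot v''>0$.

By continuity and compactness, $\mathbb R^n\setminus\{0\}$ is covered by finitely many symmetric open cones $\Gamma_i$, each with a permutation and a nondegenerate compact parameter box $I_i\times M_i$, such that the following holds. Property (a) holds on the box. For $\xi\in\Gamma_i$ and $\gamma\in M_i$, we have $\xi\cdot v''\ne0$ and $\lambda(\xi):=-\xi\cdot v'/\xi\cdot v''\in I_i$.

Let $\{\zeta_i\}$ be a subordinate smooth partition of unity that is even and homogeneous of degree zero. On the $i$-th box set
$$d\nu=\frac{d\lambda\,d\gamma}{|M_i|},\qquad v_\theta=\frac v{|v|},\qquad Q_\theta=Q,\qquad m_\theta(\xi)=\zeta_i(\xi)\frac{|\xi\cdot v''|}{|v|}.$$
For fixed $\gamma$, the level sets of $\lambda(\xi)$ are the sets $\Gamma_i\cap v^\perp$, and $|\nabla\lambda|=|v|/|\xi\cdot v''|$ on them. The coarea formula gives (c).

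For (b), note that $\lambda=-\sum_iv_i/v_1$ and $\lambda\gamma_3=v_3/v_1$ are Lipschitz functions of the line $\mathbb Rv$ on each box. For fixed $\theta'$, the condition $d\le t$ therefore confines each of them to an interval of length $Ct$. The set of such $\theta$ has measure at most $Ct$, and its part with $|\lambda|\ge\sqrt t$ has measure at most $Ct^{3/2}$. By symmetry, only the pairs with $|\lambda|,|\lambda'|<\sqrt t$ remain. Their measure is at most $C\sqrt t\cdot t$. Q.E.D.

The thickness of these Gaussians is fixed by the off-diagonal entries. We next bound the cost of changing it to $w$. Let $\pi_\theta$ be the orthogonal projection onto $v_\theta^\perp$, and write $\hat F(\xi)=\int F(y)e^{-i\xi\cdot y}dy$.

**LEMMA 5:** For every $w>0$ there are real smooth functions $\Psi_\theta$ on $v_\theta^\perp$, continuous in $\theta$, such that
$$|\partial^\alpha\Psi_\theta(y)|\le C(1+|y|)^{-R}\quad(|\alpha|\le R),\qquad|\hat\Psi_\theta(\xi)|\ge\tfrac12\quad(|\xi|\le2).\tag{2}$$
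For every $p\in v_\theta^\perp$, the function $x\mapsto\Psi_\theta(\pi_\theta x/w-p)$ is an oblique sum. Its length is at most $Cw^{n-1/2}$ if $w\ge1$, and at most $Cw^{-3n}$ if $w\le1$. Its mass is at most $\exp(C\max\{w^{1/2},w^{-9}\})$. The constants do not depend on $w$.

*Proof:* Let $d=n-1$. On $\mathbb R^d$ put $\phi(y)=e^{-|y|^2}$ and $|F|_q=\max_{|\alpha|\le q}\sup_y(1+|y|)^q|\partial^\alpha F(y)|$.

We first show that for each $q$ there is $q_0$ with the following property. For integers $t\ge1$, $k\ge2$ and every Schwartz function $F$, some combination $\tilde F$ of $k^d$ translates of $\phi$ satisfies
$$|F-\tilde F|_q\le C_{q,t}k^{-t}|F|_{q_0+2t},\qquad\sum|\text{coefficients}|\le e^{C_{q,t}k^3}|F|_{q_0+2t}.\tag{3}$$

Let $\mathcal L=-\Delta+4|y|^2$. The norms $\|\mathcal L^tF\|_2$ generate the Schwartz topology [16, Appendix to V.3]. Hence $|F|_q\le C\|\mathcal L^{t_0}F\|_2$ for some $t_0=t_0(q)$, while $\|\mathcal L^tF\|_2\le C_t|F|_{2t+d}$. Truncate the Hermite expansion of $F$ to degree less than $k$ in each variable. The omitted eigenvalues exceed $k$, so the truncation satisfies the error bound in (3) with $q_0=2t_0+d$.

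By the Hermite recurrences, the truncation is a combination of the $\partial^\alpha\phi$, $\alpha_i<k$, with total coefficient size at most $k^{Ck}\|F\|_2$. Also $|\partial^\alpha\phi|_{q+1}\le k^{C_qk}$. Replace these derivatives by forward difference quotients of step $h=k^{-C'k}$, with $C'$ large in terms of $q,t$. This uses $k^d$ translates and adds an error at most $hk^{C_qk}\|F\|_2$. The total coefficient size is at most $(2/h)^{dk}k^{Ck}\|F\|_2$. This proves (3).

Now write $Q_\theta=S_\theta^TS_\theta$, with $S_\theta:\mathbb R^n\to\mathbb R^d$ continuous in $\theta$. The restriction $S$ of $S_\theta$ to $v_\theta^\perp$ and its inverse are uniformly bounded. Fix a real Schwartz function $\Phi$ with $\hat\Phi\ge1$ on a ball containing all $S^{-T}\xi$ with $|\xi|\le2$. Put $F(z)=\Phi(z/w)$. It suffices to find a combination $\tilde F$ of translates of $\phi$, of the stated length and mass, with
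$$w^{|\alpha|}|\partial^\alpha(F-\tilde F)(z)|\le\epsilon_0(1+|z|/w)^{-R}\qquad(|\alpha|\le R),\tag{4}$$
where $\epsilon_0$ is a small constant. Indeed, $\Psi_\theta(y)=|\det S|\,\tilde F(wSy)$ then satisfies (2), and each $\phi(S_\theta x-z)$ is an oblique Gaussian.

If $w\le1$, then $|F|_q\le C_qw^{-q}$ for all $q$. Apply (3) with $q=R$, $t=R+q_0$ and $k=\lceil C_1w^{-3}\rceil$. For large $C_1$ this gives $|F-\tilde F|_R\le\epsilon_0w^R$, which implies (4).

If $w\ge1$, write $F=\sum_{i\in\mathbb Z^d}F_i$ using a smooth partition of unity by integer translates of a compactly supported function. For all $q,t$,
$$|F_i(\cdot+i)|_q\le C_{q,t}(1+|i|/w)^{-R-t}.$$
Take $q=R+d+1$, $t=4dR$ and $k=\lceil C_1w^{1/(4d)}\rceil$. Apply (3) to $F_i(\cdot+i)$ when $|i|\le kw$, and drop the other pieces. In both cases, the error of piece $i$ and its derivatives up to order $R$ are at most
$$Ck^{-t}(1+|i|/w)^{-R}(1+|z-i|)^{-R-d-1}.$$
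Summing over $i$ gives (4) for large $C_1$. The length is at most $C(kw)^dk^d\le Cw^{n-1/2}$.

In both ranges of $w$, the mass bound follows from (3). Q.E.D.

Low frequencies can be handled directly.

**LEMMA 6:** Let $L$ be large and $(\log L)^2\le W\le\sqrt L$. Let $F$ be real, with spectrum in $\{|\xi|\le2/W\}$ and $\|F\|_\infty\le L^{r+1}$. Then some oblique sum of length at most $CL^n/\log L$ and mass at most $L^C$ is within $1$ of $F$ on $B_L$.

*Proof:* Put $Q=\mathbf 1\mathbf 1^T+W^{-2}I$ and $y=Q^{1/2}x$. As a function of $y$, $F$ has spectrum in $\{|\xi|\le2\}$. Hence
$$F=\int F^\sharp(z)e^{-|y-z|^2}dz,$$
where $F^\sharp$ is real, has the same spectrum, and satisfies $|F^\sharp(z+it)|\le Ce^{2|t|}\|F\|_\infty$. A contour shift bounds the Fourier transform in $z$ of the integrand by $C\|F\|_\infty e^{|\xi|-|\xi|^2/4}$.

Replace the integral by its Riemann sum on $(\log L)^{-1}\mathbb Z^n$, and keep only the nodes within $\log L$ of $Q^{1/2}B_L$. By Poisson summation and Gaussian decay, the error on $B_L$ is at most $C\|F\|_\infty e^{-(\log L)^2/2}\le1$. Each term is an oblique Gaussian with coefficient at most $CL^{r+1}$. The number of terms is at most
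$$C(\log L)^nL(L/W)^{n-1}\le CL^n/\log L.$$
Q.E.D.

The next lemma saves the logarithm. Fix a real smooth radial $\varphi$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. For $a=(\theta,p)$ with $p\in v_\theta^\perp$, we call $\Psi_a(x)=\Psi_\theta(\pi_\theta x-p)$ a *tube* with axis $p+\mathbb Rv_\theta$. We write $da=dp\,d\nu(\theta)$.

**LEMMA 7:** Fix $B_0$, and let $L$ be large in terms of $n,r,B_0$. Let $\sigma,\kappa,\delta,W$ lie between $(\log L)^{-B_0}$ and $(\log L)^{B_0}$, with $\delta\le1/2$ and $W\ge1$. Let $\rho$ be a real measurable function supported in $B_{2L}$ with
$$|\rho|\le(\log L)^{B_0},\qquad\int\rho^2\le\sigma^2L^n.$$
Let $P$ be the Fourier multiplier with symbol $\varphi(\xi)-\varphi(W\xi)$. Let $\Psi_\theta$ be any family from Lemma 5, and put $\ell=L^{1/100}$.

Then there are a combination $V$ of at most
$$\frac{C\sigma^2}{\delta\kappa^2}\,\frac{L^n}{\log L}$$
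tubes with coefficients in $[-1,1]$, and at most $C\delta(L/\ell)^n$ balls of radius $2n\ell$, such that $P\rho-V=E+H+Z$, where
$$\int_{B_{2L}}|\partial^\alpha E|^4\le C\kappa^4L^n,\qquad\int_{B_{2L}}|\partial^\alpha H|^2\le L^{n-1/4}\qquad(|\alpha|\le R),$$
and $|Z|\le1/L$ outside the interiors of the balls. The constants $C$ do not depend on $B_0$.

*Proof:* Factors bounded by a fixed power of $\log L$ are written $L^{o(1)}$. By (2), $\int|\partial^\alpha\Psi_a(x)|^k\,dp\le C$ for $k=1,2$, uniformly in $\theta$, $x$ and $|\alpha|\le R$.

*Step 1: A linear representation.* Cover $B_{2L}$ by the cubes $b$ of a grid of side $\ell$ that meet it, and put $\rho_b=\rho1_b$. Define the real functions
$$k_\theta(p)=(2\pi)^{-n}\int_{v_\theta^\perp}\frac{m_\theta(\xi)[\varphi(\xi)-\varphi(W\xi)]}{\hat\Psi_\theta(\xi)}e^{i\xi\cdot p}d\xi,\qquad\beta_b^0(a)=\int_bk_\theta(p-\pi_\theta y)\rho(y)\,dy.$$
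Lemma 4(c), Plancherel's theorem and the bound $m_\theta^2\le Cm_\theta$ on $\{|\xi|\le2\}$ give
$$\int\beta_b^0(a)\Psi_a\,da=P\rho_b,\qquad\sum_b\int\beta_b^0(a)^2da\le C\sigma^2L^n.\tag{5}$$

By (2), $\hat\Psi_\theta$ has bounded derivatives up to order $200n$. Integration by parts therefore gives $|k_\theta(p)|\le L^{o(1)}(1+|p|)^{-200n}$. In particular, $|\beta_b^0|\le L^{o(1)}\ell$.

Let $\beta_b(a)=\beta_b^0(a)$ if the axis of $a$ passes within $\ell$ of $b$, and $\beta_b(a)=0$ otherwise. Then
$$\sum_b|\beta_b-\beta_b^0|\le L^{n+o(1)}\ell^{-200n}=L^{-n+o(1)}.\tag{6}$$
All $\beta_b$ vanish outside $\mathcal A=\{a:|p|\le3L\}$, a set of measure at most $CL^{n-1}$.

One axis passes within $\ell$ of at most $CL/\ell$ cubes. Two axes both pass within $\ell$ of at most $C/d(\theta,\theta')$ cubes. With $\Delta=\min\{1,1/(L\,d(\theta,\theta'))\}$, it follows that
$$\sum_b\beta_b(a)^2\le L^{1+o(1)}\ell,\qquad\sum_b|\beta_b(a)\beta_b(a')|\le L^{1+o(1)}\ell^2\Delta.\tag{7}$$
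Lemma 4(b), summed over dyadic ranges of $d$, and the Cauchy-Schwarz inequality give
$$\iint\Delta^2\,d\nu\,d\nu\le CL^{-3/2},\qquad\iint\Delta\,d\nu\,d\nu\le CL^{-3/4}.\tag{8}$$

*Step 2: A Riesz product.* Mark each cube independently with probability $\delta$. Put $\varepsilon_b=1-1/\delta$ if $b$ is marked, and $\varepsilon_b=1$ otherwise. These variables have mean zero and variance at most $1/\delta$. For $a\in\mathcal A$ define
$$\tau(a)^2=\frac{\delta\log L}{10\big(\sigma^2L+\sum_b\beta_b(a)^2\big)},\qquad\Pi(a)=\prod_b\big(1+\tau(a)\varepsilon_b\beta_b(a)\big),\qquad c(a)=\frac{\Pi(a)-1}{\tau(a)}.$$
Since $0<\tau\le L^{-1/2+o(1)}$, every factor of $\Pi$ is positive. Also $\mathbb E\Pi=1$.

For a pair $a,a'$, let primes denote evaluation at $a'$, and put $y=\tau\tau'\delta^{-1}\sum_b|\beta_b\beta_b'|$. The Cauchy-Schwarz inequality and (7) give
$$e^y\le L^{1/10},\qquad y\le L^{o(1)}\ell^2\Delta.$$
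Let $c_2=c-\sum_b\varepsilon_b\beta_b$. Products of the $\varepsilon_b$ over distinct sets of cubes are orthogonal, so
$$\mathbb E[\Pi\Pi']\le e^y\le1+L^{0.12+o(1)}\Delta,\qquad|\mathbb E[c_2c_2']|\le\frac{y^2e^y}{\tau\tau'}\le L^{1.15+o(1)}\Delta^2.\tag{9}$$

Put $\bar V=\int_{\mathcal A}c(a)\Psi_a\,da$. By (5), $P\rho-\bar V=Z+H_1+H_2$, where
$$Z=\frac1\delta\sum_{b\text{ marked}}P\rho_b,\qquad H_1=-\int_{\mathcal A}c_2\Psi_a\,da,\qquad H_2=\int\sum_b\varepsilon_b(\beta_b^0-\beta_b)\Psi_a\,da.$$
By (8) and (9), $\mathbb E|\partial^\alpha H_1(x)|^2\le L^{-0.35+o(1)}$. By (6), $|\partial^\alpha H_2|\le1/L$.

Take the balls of radius $2n\ell$ concentric with the marked cubes. The kernel of $P$ is bounded by $L^{o(1)}(1+|x|)^{-200n}$. Hence $|Z|\le L^{n+o(1)}\ell^{-200n}\le1/L$ outside their interiors.

*Step 3: Sampling.* Given the marks, draw a Poisson point process on $\mathcal A$ with intensity $|c(a)|\,da/(\kappa^2\tau(a))$. Let $V$ be the sum of $\kappa^2\tau(a)\operatorname{sgn}(c(a))\Psi_a$ over its points. The conditional mean of $V$ is $\bar V$, and its coefficients lie in $[-1,1]$. Since $|c|\le(\Pi+1)/\tau$, the expected number of points is at most
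$$\frac2{\kappa^2}\int_{\mathcal A}\tau^{-2}da\le\frac{C\sigma^2L^n}{\delta\kappa^2\log L},$$
by (5).

Put $E=\bar V-V$. Fix $x$ and $|\alpha|\le R$, and let $S=\int_{\mathcal A}(\Pi+1)|\partial^\alpha\Psi_a(x)|^2da$. By (8) and (9), $\mathbb ES^2\le C$. Given the marks, $\partial^\alpha E(x)$ has mean zero and variance at most $\kappa^2S$. Its fourth cumulant is
$$\int_{\mathcal A}|c|\,\kappa^6\tau^3|\partial^\alpha\Psi_a(x)|^4da\le C\kappa^4S,$$
because $\kappa\tau\le1$. Therefore $\mathbb E|\partial^\alpha E(x)|^4\le C\kappa^4$.

Consider the number of tubes, the number of marked cubes, $\sum_\alpha\int_{B_{2L}}|\partial^\alpha E|^4$ and $\sum_\alpha\int_{B_{2L}}|\partial^\alpha H_1|^2$. By Markov's inequality, with positive probability all four are at most five times their expectations. Such an outcome, with $H=H_1+H_2$, proves the lemma. Q.E.D.

## 4 DESIGN OF AN FLC OF OPTIMAL ORDER

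We apply Lemma 7 from low to high frequencies, passing the error of each stage to the next. At high frequencies we correct only the large values of the error. This turns moment bounds into a uniform bound without losing any part of the logarithm.

**LEMMA 8:** There is a constant $C_2$ such that, for each $\delta\in(0,1/2]$, there are $B,L_0,C_\delta$ with the following property. Let $L\ge L_0$. Let $F\in C^r(\mathbb R^n)$ be supported in $B_{2L}$, with $|\partial^\alpha F|\le1$ for $|\alpha|=r$. Then there are:

1. an oblique sum $V$ of length at most $C_\delta L^n/\log L$ and mass at most $L^B$;
2. finitely many balls with radii $\varrho_i\in[L^{1/200},L/2]$ and $\sum_i\varrho_i^n\le C_2\delta L^n$;
3. at most $C_\delta L^n/\log L$ balls of radius $2$;

such that $|F-V|\le C_\delta$ on $B_L$ outside the interiors of all these balls.

*Proof:* *Step 1: Notation.* Let $\Lambda\ge2$ be a constant chosen below, and let $P_j$ have symbol $\varphi(\Lambda^{-j}\xi)$. Let $J$ and $J'$ be the least integers with $\Lambda^J\ge(\log L)^2$ and $\Lambda^{J'}\ge(\log L)^{1/9}$. We use the levels $-J<j\le J'$.

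Let $\chi(x)=\varphi(x/L)$, and define
$$\|f\|_{(j)}=\max_{|\alpha|\le R}\Lambda^{-j|\alpha|}\Big(L^{-n}\int|\partial^\alpha f|^4\Big)^{1/4}.$$
The kernel of $P_j$ has integral one and vanishing higher moments. Taylor's formula and the product rule therefore give, for large $L$,
$$\|F-P_jF\|_\infty\le C\Lambda^{-jr},\qquad\|\chi(I-P_j)f\|_{(j)}\le C_0\Lambda^{-R}\|f\|_{(j-1)},\tag{10}$$
with $C_0$ independent of $\Lambda$. Fix $\Lambda=\max\{2,2C_0\}$.

Put $g_j=(P_j-P_{j-1})F$ for $j\le0$, and $g_j=0$ for $j>0$. Define amplitudes and thresholds by
$$a_j=\Lambda^{-jr},\quad t_j=0\quad(j\le0);\qquad a_j=\Lambda^{-j(R-1)},\quad t_j=\Lambda^{-j}\quad(j>0).$$
Then $a_{j+1}\ge\Lambda^{1-R}a_j$. By (10) and Bernstein's inequality, $\|\chi g_j\|_{(j)}\le Ca_{j+1}$.

*Step 2: The recursion.* Starting from $F_{-J+1}=0$, we construct residuals $F_j$ supported in $B_{2L}$ with
$$\|F_j\|_{(j-1)}\le Ma_j,\tag{11}$$
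where $M$ is a constant chosen below.

Split $F_j=F_j^<+\rho_j+F_j^>$. Here $F_j^<$ is the part where $|F_j|\le t_j$, and $F_j^>$ is the part where $|F_j|>(\log L)^{4r+n+2}$. By (11), $\int\rho_j^2\le\sigma_j^2L^n$, where
$$\sigma_j=CMa_j\quad(j\le0),\qquad\sigma_j=(Ma_j)^2/t_j\quad(j>0).$$

Apply Lemma 7 to $\rho_j$ in the variable $\Lambda^jx$. Use $\Lambda^jL$ in place of $L$, the family of Lemma 5 with $w=\Lambda^{-j}$, and
$$W=\Lambda^{j+J},\qquad\sigma=\sigma_j,\qquad\kappa=a_{j+1},\qquad\delta_j=\delta\Lambda^{-|j|/4}\ \text{ in place of }\delta.$$
All these parameters and their reciprocals are bounded by a fixed power of $\log L$. Returning to the variable $x$, we obtain an oblique sum $V_j$ with
$$(P_j-P_{-J})\rho_j-V_j=E_j+H_j+Z_j,\qquad\|\chi E_j\|_{(j)}\le Ca_{j+1},$$
where $C$ does not depend on $M$. Set
$$F_{j+1}=\chi\,[(I-P_j)F_j+E_j+g_j].\tag{12}$$
By (10), $\|F_{j+1}\|_{(j)}\le(M/2+C)a_{j+1}$. Fixing $M\ge2C$ preserves (11).

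*Step 3: The cost.* By Lemmas 5 and 7, the length of $V_j$, divided by $L^n/\log L$, is at most
$$C\delta_j^{-1}\Lambda^{jn}\Lambda^{-j(n-1/2)}=C\delta^{-1}\Lambda^{-|j|/4}\qquad(j\le0),$$
$$C\delta_j^{-1}(\Lambda^ja_j)^2\Lambda^{jn}\Lambda^{3jn}\le C\delta^{-1}\Lambda^{-j}\qquad(j>0).$$
Both series converge. The choice of $J$ and $J'$ gives $\max\{w^{1/2},w^{-9}\}\le C\log L$, so the total mass is at most a fixed power of $L$.

The balls from level $j$ have radius $L^{1/100+o(1)}$, and the $n$-th powers of their radii sum to at most $C\delta_jL^n$. Together they form the family in item 2.

*Step 4: The error.* On $B_L$ we have $\chi=1$. Summing (12) over $j$ gives, on $B_L$,
$$F-\sum_jV_j=P_{-J}\Big(F+\sum_j\rho_j\Big)+\Big[F-P_0F+\sum_j(P_jF_j^<+Z_j)\Big]+H+F_{J'+1},$$
where $H=\sum_j(H_j+P_jF_j^>)$.

Lemma 6 approximates the first term within $1$. Let $V$ be that approximant plus $\sum_jV_j$. Outside the interiors of the balls in item 2, the bracket is bounded by $C+C\sum_jt_j\le C$.

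It remains to treat $H$ and $F_{J'+1}$. By (11),
$$\|F_j^>\|_2\le(Ma_j)^2L^{n/2}(\log L)^{-4r-n-2}\le CL^{n/2}(\log L)^{-n-2}.$$
There are $O(\log\log L)$ levels. For $|\alpha|\le n$ it follows that
$$\int_{B_{2L}}|\partial^\alpha H|^2\le\frac{CL^n}{\log L},\qquad\int|\partial^\alpha F_{J'+1}|^4\le L^n(Ma_{J'+1}\Lambda^{nJ'})^4\le\frac{CL^n}{\log L}.$$
Cover $B_L$ by grid cubes of diameter $1$. By the Sobolev inequality on each cube, at most $CL^n/\log L$ of them contain a point where $|H|>1$ or $|F_{J'+1}|>1$. Put each such cube in the interior of a ball of radius $2$. These balls form the family in item 3. Q.E.D.

We now treat the excluded balls recursively. The errors do not accumulate, because Lemma 2 keeps the tolerance fixed.

**LEMMA 9:** There are $A,C_*,c,\eta_0>0$ such that the following holds. Let $G$ satisfy (1) with $0<\eta\le\eta_0$, and define $\mathcal K$ with tolerance $C_*\eta$. Every closed ball $D$ of radius $L\in[2,\eta^{-c}]$ satisfies
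$$\mathcal K(D)\le AL^n/\log L.$$

*Proof:* Take $\delta=\min\{1/2,1/(400C_2)\}$ in Lemma 8. This fixes $B\ge1$ and $L_0$, and we may assume $L_0\ge2^{200}$. Take $c$ and $\eta_0$ from Lemma 3 with $B+1$ in place of $B$.

For large $C_*$, Lemma 3 with $V=0$ and Taylor's formula give $\mathcal K(D)\le C$ for every ball of radius $2$. Lemma 2 then proves the claim for $L\le L_0$, if $A$ is large.

Now let $L>L_0$, and assume the claim for radii up to $L/2$. Translate so that $D=B_L$, and let $T$ be the Taylor polynomial of Lemma 3. For a suitable constant $C_3$, the function
$$F=\varphi(\cdot/L)\,(G-T)/(C_3\eta)$$
satisfies the hypothesis of Lemma 8. Let $V$ be the resulting sum, and apply Lemma 3 to $C_3V$, whose mass is at most $L^{B+1}$ if $L_0\ge C_3$.

We obtain an FLC with at most $CL^n/\log L$ rules and consequents in $[-2,2]$. It is within $C\eta$ of $G$ on $B_L$ outside the interiors of the excluded balls. Choose $C_*$ larger than this last constant, which does not depend on $L$ or $A$. Lemma 2 and the induction hypothesis give
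$$\mathcal K(B_L)\le\frac{CL^n}{\log L}+\sum_i\frac{A\varrho_i^n}{\log\varrho_i}\le(C+200C_2\delta A)\frac{L^n}{\log L}\le\Big(C+\frac A2\Big)\frac{L^n}{\log L}.$$
Here $C$ is independent of $A$, so taking $A\ge2C$ closes the induction. Q.E.D.

We can now prove the main result.

**THEOREM 1:** Let $n\ge3$, let $0<s\le r$, and let $U\subset\mathbb R^n$ be compact. There is $C=C(n,r,s,U)$ such that, for every $g\in\mathcal H^{s,r}$ and every $K\ge2$, some $f\in Y_K^\pm$ satisfies
$$\sup_{x\in U}|g(x)-f(x)|\le C(K\log K)^{-s/n}.$$

*Proof:* We use the equivalence of the modulus of smoothness and the $K$-functional [6], in the following form. For bounded uniformly continuous $g$ and $m\ge1$, there is $g_m\in C^r(\mathbb R^n)$ with
$$\|g-g_m\|_\infty+m^{-r}\max_{|\alpha|=r}\|\partial^\alpha g_m\|_\infty\le C_4\,\omega_r(g,1/m).\tag{13}$$
For large $m$, the function $G(x)=g_m(x/m)$ satisfies (1) with $\eta=C_4m^{-s}\le\eta_0$.

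Put $L=\min\{m,\eta^{-c}\}$, so that $\log L$ is comparable to $\log m$. Cover $mU$ by the interiors of at most $C(m/L)^n$ balls of radius $L$. Lemmas 2 and 9 give
$$\mathcal K(mU)\le Cm^n/\log m.$$
Undo the dilation and apply Lemma 1. This gives an FLC with consequents $\pm2$, at most $Cm^n/\log m$ rules, and error at most $Cm^{-s}$ on $U$.

For large $K$, choose $m=c'(K\log K)^{1/n}$ with $c'$ small enough that there are at most $K$ rules. For the remaining bounded range of $K$, take $f\equiv2$ and enlarge $C$. Q.E.D.

If the consequents are unrestricted, the same construction gives a quantitative form of the theorem of [19] for every continuous target. Recall that a continuous function on $U$ extends to a bounded uniformly continuous function on $\mathbb R^n$.

**COROLLARY 1:** Let $n\ge3$ and let $U$ be compact. There are $C$ and $K_0$, depending only on $n,r,U$, such that for every bounded uniformly continuous $g$ on $\mathbb R^n$ and every $K\ge K_0$,
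$$\inf_{f\in Y_K}\sup_U|g-f|\le C\,\omega_r\big(g,(K\log K)^{-1/n}\big).$$

*Proof:* Let $m=c'(K\log K)^{1/n}$. If $\omega_r(g,1/m)=0$, then $g$ is constant and there is nothing to prove. Otherwise choose $\lambda>0$ so small that $\lambda\|g\|_\infty\le1$ and
$$\eta:=C_4\lambda\,\omega_r(g,1/m)\le\min\{1/2,\eta_0,m^{-1/c}\}.$$
Apply the preceding proof to $\lambda g$, with $L=m$, and divide the consequents by $\lambda$. The error is at most $C\omega_r(g,1/m)$. Finally use $\omega_r(g,at)\le(1+a)^r\omega_r(g,t)$. Q.E.D.

## 5 OPTIMALITY OF THE DESIGN

We use the following counting theorem.

**Warren's Theorem [20]:** Given $N\ge p$ real polynomials of degree at most $d$ in $p$ variables, at most $(4edN/p)^p$ vectors in $\{-1,1\}^N$ occur as their sign vectors.

**THEOREM 2:** Let $n\ge1$, let $0<s\le r$, and let $U\subset\mathbb R^n$ be compact with nonempty interior. There is $c=c(n,r,s,U)>0$ such that, for every $K\ge2$, some $g\in\mathcal H^{s,r}$ satisfies
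$$\inf_{f\in Y_K}\|g-f\|_{L_1(U)}\ge c(K\log K)^{-s/n}.$$

*Proof:* Translation and dilation affect only the constant, so assume $U\supset[0,1]^n$. Let $m\ge2$ be an integer, let $N=m^n$, and let $k$ range over $\{0,\dots,m-1\}^n$.

For $f\in Y_K$ and $t\in[0,1]^n$, the numerator of $f$ at $(k+t)/m$ has the form
$$\sum_{j=1}^Kc_j\prod_{i=1}^ny_{ij}^{k_i}\,\tilde y_{ij}^{\,k_i^2},$$
where $c_j,y_{ij},\tilde y_{ij}$ depend on $f$ and $t$ but not on $k$. These are $N$ fixed polynomials of degree at most $3nm^2$ in $(2n+1)K$ variables. Let $\mathcal S$ be the set of their sign vectors in $\{-1,1\}^N$.

Take $m=\lceil C_5(K\log K)^{1/n}\rceil$ with $C_5$ large. Warren's Theorem gives
$$|\mathcal S|\le e^{CK\log m}<e^{N/8}.$$
A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ vectors. Hence some $\varepsilon\in\{-1,1\}^N$ differs from every member of $\mathcal S$ in more than $N/4$ places.

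It follows that, for every $f$ and $t$, we have $\varepsilon_kf((k+t)/m)\le0$ for at least $N/4$ indices $k$. To account for zero values of $f$, add a small constant to all consequents; this removes the zeros and preserves the other signs.

Fix a smooth $\psi$ with compact support in $(0,1)^n$ that equals $1$ on $[1/4,3/4]^n$. Put
$$g(x)=c_1m^{-s}\sum_k\varepsilon_k\psi(mx-k).$$
Then $\omega_r(g,h)\le Cc_1m^{-s}\min\{1,(mh)^r\}$, so $g\in\mathcal H^{s,r}$ for small $c_1$. For every $f\in Y_K$,
$$\|g-f\|_{L_1(U)}\ge\frac1N\int_{[1/4,3/4]^n}\sum_k\Big|(g-f)\Big(\frac{k+t}m\Big)\Big|\,dt\ge2^{-n-2}c_1m^{-s}.$$
Q.E.D.

**COROLLARY 2:** Let $n\ge3$, $0<s\le r$ and $1\le p\le\infty$, and let $U$ be compact with nonempty interior. Then, for $K\ge2$,
$$\sup_{g\in\mathcal H^{s,r}}\inf_{f\in Y_K}\|g-f\|_{L_p(U)}\ \asymp\ \sup_{g\in\mathcal H^{s,r}}\inf_{f\in Y_K^\pm}\|g-f\|_{L_p(U)}\ \asymp\ (K\log K)^{-s/n}.$$

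*Proof:* Combine Theorems 1 and 2 with Hölder's inequality and $Y_K^\pm\subset Y_K$. Q.E.D.

We add three comments on the scope of these results.

1) For every $n\ge1$, Lemmas 1-3 with $V=0$ and $L=2$, together with (13), give the upper bound $CK^{-s/n}$ for $Y_K^\pm$. For $n=2$ the worst-case error therefore lies between $c(K\log K)^{-s/2}$ and $CK^{-s/2}$. We do not determine its order.

2) For $n=1$ the exact order is $K^{-s}$, so Theorem 1 needs some restriction on $n$. Indeed, a nontrivial combination of $K$ univariate Gaussians with distinct variances has at most $2K-2$ zeros [7]. By perturbation, the numerator of any $f\in Y_K$ has at most $2K-2$ sign changes. The proof of Theorem 2 then works with $m=8K$ and alternating $\varepsilon_k$.

3) Theorem 1 is an existence theorem about the number of rules. It uses the free heights $a_i^j$ and widths $\sigma_i^j$ allowed in [19], and these may be extremely small. We make no claim about the subclass with all $a_i^j=1$, or about finding the design by gradient training.

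## 6 CONCLUSIONS

For Gaussian FLC's with at least three inputs, we have: (1) replaced the density theorem of Wang and Mendel by an error bound in terms of any modulus of smoothness at scale $(K\log K)^{-1/n}$; (2) shown that $(K\log K)^{-s/n}$ is the exact worst-case order on Hölder balls, in every $L_p$ norm with $1\le p\le\infty$, on compact sets with nonempty interior; and (3) shown that two fixed output fuzzy sets attain this order. The case of two inputs remains open.
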